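# Optimal Single-Pass Approximation for Non-monotone $k$-Submodular Maximization under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-monotone $k$-submodular maximization under a knapsack constraint (kSMK) when the $n$ elements are read once, in adversarial order. Earlier single-pass algorithms guarantee about $1/5$, while $1/2$ is attainable offline. We give a single-pass algorithm with ratio $1/2-\epsilon$ for every $k\ge2$ and integer costs. It never exceeds the budget $B$, runs in polynomial time for fixed $\epsilon$, and makes $k(\log B)^{O_\epsilon(1)}$ queries per arrival. It stores $r(\log B)^{O_\epsilon(1)}$ elements, where $r$ is the largest size of a feasible solution. The ratio is optimal for every $k$.

We also show that the memory must depend on the precision of the costs. For large $k$, ratio $0.499$ with polynomially many queries requires storing $\Omega(\log B)$ elements, and $\Omega(\sqrt n)$ elements if the costs are real numbers. This holds even for monotone objectives, for which no such obstacle exists when $k=1$.

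**Index Terms:** Streaming algorithm, $k$-submodular maximization, knapsack constraint, non-monotone, lower bound.

## I. Introduction

Many selection problems ask both which elements to take and what role to give each of them. Examples are choosing a topic for each seed user of a network and choosing a sensor type for each location [4]. Such a choice is a **$k$-set**: a map $x:V\to\{0,1,\dots,k\}$ on a ground set of size $n$, where $x(e)=0$ means that $e$ is not taken.

**Definition 1 ($k$-submodularity [3]).** A function $f$ on $k$-sets is $k$-submodular if
$$f(x)+f(y)\ge f(x\sqcap y)+f(x\sqcup y)\quad\text{for all }x,y.$$
Here $x\sqcap y$ keeps the labels on which $x$ and $y$ agree. The $k$-set $x\sqcup y$ keeps the labels of both, but omits the elements that receive two different nonzero labels.

**Definition 2 (kSMK).** Given a nonnegative $k$-submodular function $f$, costs $c(e)>0$ and a budget $B$, maximize $f(x)$ subject to $c(x):=\sum_{e:x(e)\ne0}c(e)\le B$.

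Ha, Pham, Tran and Hoang [1] studied non-monotone kSMK on inputs so large that each element can be examined only a few times. They reported ratio $1/19$ in one pass and $1/5-\epsilon$ with further scanning, and asked for better ratios. Ratio $1/2$ has since been reached offline [6], with all of $V$ in memory.

A single-pass algorithm faces two obstacles. Limited memory prevents it from keeping the right elements [8], [9]. Limited queries prevent it from finding the right labels [5]. For large $k$, each obstacle alone caps the ratio near $1/2$. For ordinary non-monotone submodular functions the analogous obstacles compound, and the single-pass optimum is $4/9$ already for unit costs [7]. We show that for kSMK, whether they compound depends on the precision of the costs.

### A. Our contribution

- We give the **Single-Pass Approximation** algorithm (SPA). For integer costs it returns a feasible solution with expected ratio $1/2-\epsilon$ (Theorem 1). When the costs have polylogarithmically many bits, it stores $r\,\mathrm{polylog}(n)$ elements. It matches the offline guarantee of [6] up to $\epsilon$, and no single-pass algorithm with comparable memory does better.
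- For real costs, SPA gives $1/2-\epsilon$ if the budget may be exceeded by a factor $1+2^{-\mathrm{polylog}(n)}$. It gives $1/3-\epsilon$ with no excess (Corollary 1).
- For real costs with no excess, ratio $0.499$ is impossible with small memory and polynomially many queries when $k\ge2000$, even for monotone $f$ (Theorem 2).

**Table I.** Algorithms for non-monotone kSMK. Earlier bounds are as stated in the cited papers.

| Reference | Ratio | Single pass? | Queries |
|---|---|---|---|
| **SPA, integer costs** | $1/2-\epsilon$ | Yes | $(nk+r^3k^2)(\log B)^{O_\epsilon(1)}$ |
| **SPA, real costs** | $1/3-\epsilon$ | Yes | $(nk+r^3k^2)(\log n)^{O_\epsilon(1)}$ |
| LAA [1] | $1/19$ | Yes | $O(nk)$ |
| RLA [1] | $1/5-\epsilon$ | No | $O(nk/\epsilon)$ |
| Deterministic streaming [2] | $1/5-\epsilon$ | Yes | $O(nk\log(n)/\epsilon)$ |
| Random streaming [2] | $k/(5k-2)-\epsilon$ | Yes | $O(nk\log(n)/\epsilon)$ |
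| Top-2 greedy [6] | $1/2$ | No | $O(n^3k^2)$ |

The exponent $O_\epsilon(1)$ grows like a tower in $1/\epsilon$. SPA therefore settles the approximability but is not a practical method, and we report no experiments.

*Organization.* Section II discusses earlier work and Section III fixes notation. Section IV builds the algorithm, Section V gives the lower bound, and Section VI concludes. The proofs are in the Appendix.

## II. Related work

Without constraints, Iwata, Tanigawa and Yoshida [5] obtained ratio $1/2$. They also showed that beating $(k+1)/(2k)$ takes exponentially many queries. For non-monotone kSMK, the offline ratio rose from $(1-e^{-3})/3$ [10] to $1/3$ [11] and then to $1/2$ [6].

Streaming algorithms are known for size constraints [12] and for knapsacks with small items [13]. For general costs, the best single-pass guarantees we know of are those of Pham et al. [2] in Table I.

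For $k=1$ and monotone objectives, the single-pass optimum under a size constraint is $1/2$ [14], [9]. Under a knapsack the best ratio was $2/5-\epsilon$ [15], until Hajiaghayi, Mittal and Monemizadeh [7] reached $1/2-\epsilon$ for real costs with memory $O_\epsilon(r)$.

The same authors discovered that precision matters for non-monotone objectives when $k=1$. With polynomially many queries, ratio $4/9-\epsilon$ is attainable for costs with polylogarithmically many bits, but $0.4317$ is not attainable for real costs. Our two theorems are a $k$-submodular counterpart of this phenomenon. Here the threshold is $1/2$, and precision matters even for monotone objectives.

We build on several known ideas:

- Thresholding with parallel guesses of the optimum comes from [14], and branching over guessed marginal gains appears in [8].
- Keeping disjoint solutions and finishing offline comes from Alaluf et al. [16].
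- The finishing procedure and its analysis by backward induction are due to Chen et al. [6].
- Mixing two adjacent thresholds is the bi-point idea of [17], and our deletion of checkpoints is in the spirit of smooth histograms [18].
- The lower bound hides elements among decoys as in [8], [9], and hides a labelling as in [5]. Like that of [7], it uses groups of elements whose costs differ very little.

## III. Preliminaries

**Notations.** Let $[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$ and $\mathrm{supp}(x)=\{e:x(e)\ne0\}$. The empty $k$-set is $\mathbf 0$, and $(e,i)$ is the $k$-set that takes only $e$, with label $i$. Two $k$-sets are *disjoint* if their supports are.

We write $x\sqsubseteq y$ if $y$ agrees with $x$ on $\mathrm{supp}(x)$, and $x-R$ for $x$ with the elements of $R$ deleted. The $k$-set $x\triangleright y$ agrees with $x$ on $\mathrm{supp}(x)$ and with $y$ elsewhere.

**The objective function.** We assume $k\ge2$, $f\ge0$ and $f(\mathbf 0)=0$. For disjoint $a$ and $x$ put $f(a\mid x)=f(x\sqcup a)-f(x)$, and let $\Delta_{e,i}f(x)=f((e,i)\mid x)$. By [3], $k$-submodularity is equivalent to the following two properties together:

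- *orthant submodularity:* $\Delta_{e,i}f(x)\ge\Delta_{e,i}f(y)$ for $x\sqsubseteq y$ and $e\notin\mathrm{supp}(y)$;
- *pairwise monotonicity:* $\Delta_{e,i}f(x)+\Delta_{e,j}f(x)\ge0$ for $i\ne j$.

We write $x+e$ for $x$ with $e$ added under a label of largest marginal gain. This gain is nonnegative.

**Lemma 1.** Let $h$ be a $k$-set.

(a) If $R_1,\dots,R_L\subseteq V$ are disjoint, then $\sum_l\big(f(h)-f(h-R_l)\big)\le f(h)$.

(b) If $a_1,\dots,a_L$ are disjoint $k$-sets, then $\frac1L\sum_l f(a_l\triangleright h)\ge(1-3/L)f(h)$.

*Proof.* See the Appendix.

**The streaming model.** Elements arrive one at a time with their costs. A query may be any $k$-set, feasible or not, on the stored elements and the current one. The output must consist of stored elements.

Unless stated otherwise, costs are integers in $[B]$, and $B\ge4$ by scaling. The optimal value is $\mathrm{opt}$, and $r$ is the largest number of elements in a feasible $k$-set.

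## IV. The algorithms

The analysis uses the potential
$$\Phi(z,y)=f(z)+f(z\triangleright y),$$
where $z$ is a partial solution and $y$ is what remains of an optimal solution $o$. Initially $\Phi(\mathbf 0,o)=\mathrm{opt}$. During the pass we trade the elements of $o$ that are not stored for elements of $z$, almost preserving $\Phi$. After the pass we recover half of $\Phi$.

### A. The finishing procedure

For $e\notin\mathrm{supp}(s)$, let $m_1\ge m_2$ be the positive parts of its two largest marginal gains at $s$. The *Top-2 rule* of [6] chooses between these two labels with probabilities proportional to $m_1$ and $m_2$. Its expected gain is $G_e=(m_1^2+m_2^2)/(m_1+m_2)$. If $m_1=0$, it takes the first label and $G_e=0$.

> **Algorithm 1: Finish$(z,W)$**
> 1. For each $e\in W\setminus\mathrm{supp}(z)$ that fits in the budget and each $i\in[k]$, start a trial from $s=z\sqcup(e,i)$.
> 2. In each trial, while an unused element of $W$ fits, take such an element with largest $G_e/c(e)$ and add it to $s$ by the Top-2 rule.
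> 3. Return the best of $z$ and the results of the trials.

**Lemma 2 (after Chen et al. [6]).** If $\mathrm{supp}(y)\subseteq W$ and $c(z)+c(y)\le B$, then Finish returns a feasible $s$ with $\mathbb E f(s)\ge\Phi(z,y)/2$. It makes $O(|W|^3k^2)$ queries.

*Proof.* See the Appendix. We include a proof because $f(\cdot\mid z)$ may be negative, while the theorem of [6] is stated for nonnegative functions.

### B. Summaries

The procedures below have three parameters: a value scale $v>0$, a cost scale $b\in[0,B]$, and an even integer $N\ge500$. **All error bounds assume $v\ge\mathrm{opt}$.** The bounds on memory hold for every $v$.

A *summary* is a deterministic procedure started at some time from a *base* $k$-set $x$ of past elements. It reads the later elements. Its *state* is a pair $(\mathcal L,W)$, where $\mathcal L$ is a list of $k$-sets extending $x$ and $W$ is a set of stored elements. Its *size* is the number of $k$-sets it keeps, with $W$ represented as a union of supports.

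**Definition 3.** A pair $(\mathcal L,W)$ *serves $o$ from $x$ with error $\eta$* if the following holds. For every $y$ disjoint from $o$ with $c(x)+c(o)+c(y)+\eta b\le B$, there are $z\in\mathcal L$ and $o'\sqsubseteq o$ with $\mathrm{supp}(o')\subseteq W$ such that
$$c(z)+c(o')\le c(x)+c(o)+\eta b,\qquad \Phi(z,o'\sqcup y)\ge\Phi(x,o\sqcup y)-\eta v.$$

The property persists if $\mathcal L$, $W$ or $\eta$ is enlarged.

**Lemma 3.** Let $o_1,o_2$ be disjoint. Suppose $(\mathcal L,W)$ serves $o_1$ from $x$ with error $\eta_1$. Suppose that for each $z\in\mathcal L$, a pair $(\mathcal L_z,W_z)$ serves $o_2$ from $z$ with error $\eta_2$. Then $(\bigcup_z\mathcal L_z,\ W\cup\bigcup_zW_z)$ serves $o_1\sqcup o_2$ from $x$ with error $\eta_1+\eta_2$.

*Proof.* See the Appendix.

To *continue* a summary $\mathcal A$ by $\mathcal B$ at a given time means to copy the current set $W$ of $\mathcal A$, and to start $\mathcal B$ from every member of the current list of $\mathcal A$. The state of the continuation is the pair in Lemma 3. The summary $\mathcal A$ itself keeps running.

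### C. A summary for light elements

An element is *light* if $c(e)\le b/N^4$. The difficulty with these elements is that one density threshold may accept far too little while the next accepts far too much. We allow the threshold to change many times. The analysis then chooses randomly between adjacent thresholds, so that the total cost concentrates.

> **Algorithm 2: Light$(x)$**
>
> Maintain a tree of $k$-sets, called *nodes*, with root $x$. If $b=0$, do nothing else. Otherwise, from its creation on, every node $z$ of depth less than $3N^3$ does the following for each threshold $\tau\in\{jv/(N^4b):0\le j\le N^7\}$.
> 1. Keep $L=N^5$ disjoint $k$-sets $a_1,\dots,a_L$, called *runs*, initially empty. A run is *open* while its cost is below $b/N^2$.
> 2. When a light $e$ arrives, take the first open run $a$, if any, with $\max_i\Delta_{e,i}f(z\sqcup a)\ge\tau c(e)$. Add $e$ to $a$ under a maximizing label.
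> 3. For each $j\in[N^4]$, when $f(a\mid z)$ first reaches $jv/N^4$, make the current $z\sqcup a$ a child of $z$.
>
> The list consists of all nodes, and $W$ of all elements of all runs.

The size is $O_N(1)$, and nothing is ever deleted.

**Lemma 4.** Let $0<\eta\le1$ and $N\ge500/\eta^3$. At every time, Light$(x)$ serves with error $\eta$ every $o$ of cost at most $2b$ that consists of light elements it has read.

*Proof.* See the Appendix.

### D. A summary for heavy elements

We next serve $k$-sets with at most $K$ elements of arbitrary cost. These costs cannot be rounded, since an optimal solution may use the budget exactly.

We cut the stream into intervals called *cells*. A $k$-set that meets two cells is handled by induction on $K$. To keep the number of cells small, we merge two of them when everything inside them can be replaced by elements from outside. The replacements may at first be too expensive, provided that the last one repays the excess.

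We use the following notation.

- The *level* of $e$ at $z$ is $\min\{N,\lfloor N(f(z+e)-f(z))/v\rfloor\}\in\{0,\dots,N\}$.
- A $k$-set *precedes* an interval if all its elements arrived before that interval.
- If $z$ precedes a cell, its *records* in that cell are the cheapest elements of each level at $z$, one per level that occurs. Ties go to the earliest element.
- The base $x$ is a *chain* of length $0$. If $z$ is a chain of length less than $K$ and $e$ is one of its records, then $z+e$ is a chain of length one more.
- A *block* $J$ is the union of two adjacent cells. If $z$ precedes $J$, then $\ell(z,J,\gamma)$ is the largest level at $z$ of an element of $J$ of cost at most $\gamma$.

With $q$ cells there are at most $(q(N+1)+1)^K$ chains. They can be maintained when a one-element cell is appended. They can also be maintained when two adjacent cells merge, because each new record is one of the old ones.

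**Definition 4.** Fix a block $J$ and a vector $\gamma\in[B]^j$, $1\le j\le K$, whose entries are at least the least cost in $J$. For a chain $z$ and $A\subseteq[j]$, the pair $(z,A)$ is *winning* if one of the following holds.

- $A=\emptyset$ and $c(z)\le c(x)+\sum_{i=1}^j\gamma_i$.
- $z$ precedes $J$, and for some $i\in A$ there are $N$ distinct records $e\notin J$ of $z$, each of level at least $\ell(z,J,\gamma_i)$, such that every $(z+e,A\setminus\{i\})$ is winning.

The block $J$ is *replaceable* if $(x,[j])$ is winning for all such $j$ and $\gamma$.

The records determine every value $\ell(z,J,\gamma_i)$. Rounding $\gamma_i$ down to the cost of a record in $J$ changes none of these values. So only such vectors need testing, and for fixed $K$ the test takes time polynomial in the number of chains.

**Lemma 5.** If $J$ is replaceable, the list of chains serves with error $7K/N$ every $k$-set that has at most $K$ elements, all in $J$.

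*Proof.* See the Appendix.

The next lemma is the main use of bounded precision.

**Lemma 6.** For all $j,R$ there is $P=(\log B)^{O_{j,R}(1)}$ with the following property. Every sequence of $P$ vectors in $[B]^j$ has a subsequence $\gamma^1,\dots,\gamma^R$ such that, after a permutation of the coordinates,
$$\gamma_1^{s_1}+\dots+\gamma_{j-1}^{s_{j-1}}+\gamma_j^{u}\le\gamma_1^t+\dots+\gamma_j^t\tag{1}$$
holds either whenever $s_1,\dots,s_{j-1}<t<u$, or whenever $s_1,\dots,s_{j-1},u<t$.

*Proof.* See the Appendix.

**Lemma 7.** There is $P_K=(\log B)^{O_{K,N}(1)}$ such that among any $P_K$ disjoint blocks, at least one is replaceable.

*Proof.* See the Appendix.

> **Algorithm 3: Heavy$_K(x)$**
>
> For $K=0$ the state is $(\{x\},\emptyset)$. For $K\ge1$, run Heavy$_{K-1}(x)$ and maintain the cells and chains. After each element $e$:
> 1. Append the cell $\{e\}$ and give it the *archive* $(\{x\},\{e\})$.
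> 2. Continue Heavy$_{K-1}(x)$ by Heavy$_{K-1}$, and attach the continuation to the end of this cell.
> 3. If there are $2P_K$ cells, pair them into blocks and merge a replaceable block into one cell. Delete its two archives and the continuation between its two cells. Its new archive is $(\mathcal C,\emptyset)$, where $\mathcal C$ is a copy of the chains just before the merge.
>
> The state is the union of the archives and the states of Heavy$_{K-1}(x)$ and the continuations.

**Lemma 8.** Heavy$_K(x)$ has size $(\log B)^{O_{K,N}(1)}$. At every time, it serves with error $7\cdot2^K/N$ every $k$-set of at most $K$ elements that it has read.

*Proof.* See the Appendix.

### E. The Single-Pass Approximation algorithm

Call a $k$-set *$K$-mixed* if it consists of at most $K$ arbitrary elements together with light elements of total cost at most $2b$. The two kinds may be interleaved in the stream. We can separate them because the list of Light changes only $O_N(1)$ times.

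> **Algorithm 4: Mixed$_K(x)$**
>
> For $K=0$ this is Light$(x)$. For $K\ge1$:
> 1. Run Light$(x)$ and Mixed$_{K-1}(x)$.
> 2. When Light$(x)$ creates a node $z$, including the root, start Heavy$_K(z)$.
> 3. Call an arrival an *event* if Light$(x)$ creates a node at it. After each event, continue Mixed$_{K-1}(x)$ and every summary of step 2 by Mixed$_{K-1}$.
>
> The state is the union of the states of all these components.

**Lemma 9.** Let $p\ge1$ be an integer and $N=N(K):=500\cdot27^Kp^3$. Then Mixed$_K(x)$ has size $(\log B)^{O_{K,p}(1)}$. At every time, it serves with error $1/p$ every $K$-mixed $k$-set of elements that it has read.

*Proof.* See the Appendix.

> **Algorithm 5: SPA**
> 1. Set $p=\lceil3/\epsilon\rceil$, $K_0=0$ and $K_{j+1}=K_j+2N(K_j)^4$.
> 2. When $e$ arrives, first update the largest singleton value $\mu$ seen so far. A power of two $v$ is *active* if $\mu\le v\le pB\mu$. Discard the summaries of inactive values.
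> 3. For each newly active $v$, each $b\in\{0,1,2,4,\dots\}$ with $b\le B$, and each $K\in\{K_0,\dots,K_{p-1}\}$, start Mixed$_K(\mathbf 0)$ with parameters $v,b,N(K)$. Then pass $e$ to all summaries.
> 4. After the stream, run Finish$(z,W)$ for each final state $(\mathcal L,W)$ and each feasible $z\in\mathcal L$. Return the best result, or $\mathbf 0$ if there is none.

**Theorem 1.** Let $k\ge2$ and $0<\epsilon<1/2$. SPA makes one pass and returns a $k$-set $s$ with $c(s)\le B$ and $\mathbb Ef(s)\ge(1/2-\epsilon)\,\mathrm{opt}$. It stores $r(\log B)^{O_\epsilon(1)}$ elements and numbers. It makes $k(\log B)^{O_\epsilon(1)}$ queries per arrival and $r^3k^2(\log B)^{O_\epsilon(1)}$ queries after the pass. Only Finish is randomized, and for monotone $f$ it can be made deterministic.

*Proof.* See the Appendix.

The ratio is optimal for every $k$. If $g$ is monotone and submodular, then $g(\mathrm{supp}(x))$ is $k$-submodular. For such $g$, unit costs, and fixed $B$ and $\delta>0$, a single-pass algorithm with ratio $B/(2B-1)+\delta$ must store $\Omega(n)$ elements [8].

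**Corollary 1.** Suppose the costs are real numbers in $(0,B]$ and $n$ is known. One pass suffices for each of the following.

(a) For $0<\delta\le1$: ratio $1/2-\epsilon$ with cost at most $(1+\delta)B$, storing $r(\log(n/\delta))^{O_\epsilon(1)}$ elements.

(b) Ratio $1/3-\epsilon$ with cost at most $B$, storing $r(\log n)^{O_\epsilon(1)}$ elements.

*Proof.* See the Appendix.

## V. The lower bound

When costs converge geometrically, no later saving can repay an earlier excess, and the conclusion of Lemma 6 fails. We turn this into a lower bound for all algorithms.

**The stream.** Fix positive integers $S$ and $m$, and put $T=10^5S$. The stream begins with $T$ *epochs*, each made of seven batches of $T$ *items*. A last batch of $T$ items follows, and then $m$ *tokens*.

Choose the following uniformly and independently:

- an epoch $t^*$;
- the position of one *special* item in each batch of epoch $t^*$ and in the last batch;
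- a labelling $\sigma$ of the tokens by $[k]$.

**The costs.** Let $C=m\cdot100^{T+1}$, $g_t=m\cdot100^{T-t}$ and $B=8C$. An item of epoch $t$ costs $C+g_t$. An item of the last batch costs $C-7g_{t^*}-m$. A token costs $1$.

**The objective.** For a $k$-set $x$, let

- $a$ count its non-special items from epochs $1,\dots,t^*$, and $\ell$ its other non-special items;
- $h$ count its special items from epoch $t^*$, and $w\in\{0,1\}$ indicate the last special item;
- $s$ be the fraction of all tokens that it takes, and $u$ the fraction of all tokens that it labels as $\sigma$ does.

Put $q=39/40$, $\rho=10^{-3}$ and
$$\psi(\ell)=\sum_{i>\ell}\min\{q^i,\alpha\},\qquad\chi(\ell)=\sum_{i>\ell}(q^i-\alpha)_+,\qquad\varphi=s-\frac{s^2}2+\frac{(u-\rho)_+^2}2.$$
Here $\alpha$ is chosen so that $\psi(0)=7$. The choice $\alpha=q^{124}$ would give $\psi(0)=163q^{124}>7$, so $\alpha<q^{124}<0.0434$. Note that $\psi(\ell)+\chi(\ell)=39q^\ell$. Define
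$$f(x)=40-q^a\Big(\psi(\ell)+(1-\varphi)\chi(\ell)+(1-w)q^\ell-h\Big)_+.\tag{2}$$

**Lemma 10.** The function $f$ is monotone and $k$-submodular, with $f(\mathbf 0)=0$. Moreover $r\le m+8$ and $\mathrm{opt}\ge39.968$. A feasible $x$ with $u\le\rho$, no special item and no item of epoch $t^*$ has $f(x)\le19.933$.

*Proof.* See the Appendix.

**Theorem 2.** Let $k\ge2000$ and $S\ge1$, and let $m$ exceed an absolute constant. Consider a randomized single-pass algorithm that stores at most $S$ elements and makes at most $\exp(10^{-7}m)$ queries. Its expected value is below $0.499\,\mathrm{opt}$ on some monotone instance with $r\le m+8$, $n=O(S^2+m)$ and $\log B=O(S+\log m)$.

*Proof.* See the Appendix.

Take $m=\lceil\log^2S\rceil$. Then $r=O(\log^2n)$, and an algorithm with ratio $0.499$ and polynomially many queries must store $\Omega(\sqrt n)=\Omega(\log B)$ elements. Thus the dependence on $\log B$ in Theorem 1 cannot be removed, and neither can the excess in Corollary 1(a).

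## VI. Conclusion

For costs of ordinary precision, the optimal single-pass ratio for non-monotone kSMK is $1/2$, for every $k\ge2$. For real costs and large $k$ it is strictly smaller, and lies between $1/3$ and $0.499$. Its exact value remains open. It is also open whether the memory in Theorem 1 can be made polynomial in $1/\epsilon$.

## Appendix: The proofs of Lemmas and Theorems

### Proof of Lemma 1

(a) By orthant submodularity, deleting $R_l$ from $h$ loses no more than deleting it from $h-(R_1\cup\dots\cup R_{l-1})$. The latter losses telescope to at most $f(h)$, since $f\ge0$.

(b) Let $R_l$ be the set of elements to which $a_l$ and $h$ give different nonzero labels. Let $n_l=a_l-\mathrm{supp}(h)$. Definition 1, applied to $a_l\triangleright h$ and $h$, gives
$$f(a_l\triangleright h)+f(h)\ge f(h-R_l)+f((h-R_l)\sqcup n_l)\ge2f(h-R_l)+f(n_l\mid h).$$
Sum over $l$. By (a), $\sum_lf(h-R_l)\ge(L-1)f(h)$. Also $\sum_lf(n_l\mid h)\ge f(\bigsqcup_ln_l\mid h)\ge-f(h)$. Hence $\sum_l f(a_l\triangleright h)\ge(L-3)f(h)$. ∎

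### Proof of Lemma 2

*One step.* Put $Q=1.21$. Since $Q(1+t^2)\ge1+t$ for all $t$, we have $m_1\le QG_e$.

Name the two best labels $1$ and $2$, with probabilities $p_1\ge p_2$. For $h\sqsupseteq s$ with $e\notin\mathrm{supp}(h)$, put $a_i=\Delta_{e,i}f(h)$ and $\bar a=p_1a_1+p_2a_2$. Then $a_1\le m_1$, $a_i\le m_2$ for $i\ge2$, and $a_1+a_2\ge0$. Hence
$$-\bar a\le(p_1-p_2)m_2=m_1-G_e\le(Q-1)G_e.\tag{3}$$
Further, $a_1-\bar a=p_2(a_1-a_2)\le2p_2m_1$, and $a_i-\bar a\le2p_1m_2$ for $i\ge2$. Since $2m_1m_2\le m_1^2+m_2^2$,
$$a_i-\bar a\le G_e\quad\text{for all }i.\tag{4}$$

*The trial.* We may assume that $y$ is disjoint from $z$. Step 2 never decreases $f$. So if $y$ has at most one element, the output has value at least $\max\{f(z),f(z\sqcup y)\}$, and we are done.

Otherwise consider the trial started from the pair $(e_0,y(e_0))$ of $y$ with the largest marginal gain at $z$. Let $e_1$ be the costliest other element of $y$, and let $y^*=y-\{e_0,e_1\}$. For a state $s$ of the trial, define:

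- $D=f(s\triangleright y^*)-f(s)$;
- $\rho$, the cost of the elements of $y^*$ outside $\mathrm{supp}(s)$;
- $\beta$, equal to $c(y^*)$ minus the cost added in step 2, so that $\beta\le\rho$;
- $d=(5\rho+3\beta)/4$, with $\lambda=\beta/d\le1/2$ if $\beta>0$, and $\lambda=0$ otherwise.

We show by induction on $\beta$ that the expected future gain is at least $\lambda D$. This is clear if $\beta\le0$ or $D\le0$.

Otherwise every remaining element of $y^*$ fits, because the budget of $e_1$ is still unused. Let the next element $e$ have cost $c$ and expected gain $G$. Orthant submodularity and the greedy choice give $D\le Q\rho G/c$. Thus
$$G\ge\frac{cD}{Q\rho}\ge\frac{cD}{d}.$$
If $c\ge\beta$, then $G\ge\lambda D$. If $c<\beta$, we use primes for the next state and must show $G+\lambda'\,\mathbb ED'\ge\lambda D$.

**Case 1: $e\in\mathrm{supp}(y^*)$.** By (4), $\mathbb ED'\ge D-2G$. Here $d'=d-2c$, which gives $\lambda-\lambda'=(c/d)(1-2\lambda')$. Hence $G(1-2\lambda')\ge(\lambda-\lambda')D$, as required.

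**Case 2: $e\notin\mathrm{supp}(y^*)$.** By (3), $\mathbb ED'\ge D-QG$. Here
$$\lambda-\lambda'=\frac{5\rho c}{4dd'}\le\frac{5\rho c}{4d'^2},\qquad G(1-Q\lambda')\ge\frac{cD}{\rho}\Big(\frac1Q-\lambda'\Big).$$
So it suffices that $d'(d'/Q-\beta')\ge\frac54\rho^2$. The left side is concave in $\beta'\in[0,\rho]$. Its values at the endpoints are $\frac{25}{16Q}\rho^2$ and $(4/Q-2)\rho^2$, and both exceed $1.29\rho^2$.

At the start, $\beta=\rho$, so $\lambda D=D/2$. The trial therefore has expected value at least
$$\tfrac12\big(f(z\sqcup(e_0,y(e_0)))+f((z\sqcup y)-\{e_1\})\big).$$
Deleting $e_1$ loses at most the marginal gain of $(e_0,y(e_0))$ at $z$. So this value is at least $\Phi(z,y)/2$.

There are at most $|W|k$ trials, each with $O(|W|^2k)$ queries. ∎

### Proof of Lemma 3

Given $y$, apply the first hypothesis with $o_2\sqcup y$ in place of $y$, obtaining $z$ and $o_1'$. Then $c(z)+c(o_2)+c(o_1'\sqcup y)+\eta_2b\le B$. So the hypothesis for $z$ applies with $o_1'\sqcup y$ in place of $y$. Combining the two pairs of inequalities proves the claim. ∎

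### Proof of Lemma 4

We may assume $b>0$. Fix $y$ as in Definition 3, and let $o'$ be the part of $o$ in $W$. Put $\theta=b/N^3$ and $\delta=v/N^4$.

Cut the rest of $o$, in arrival order, into maximal groups $g_1,\dots,g_m$ of cost at most $\theta$. Every group but the last costs more than $\theta-b/N^4$. Therefore
$$m\le3N^3,\qquad m\theta\le c(o)-c(o')+\eta b/2.\tag{5}$$

Let $y_j=y\sqcup o'\sqcup g_{j+1}\sqcup\dots\sqcup g_m$ and $w_j=f(g_j\mid g_{j+1}\sqcup\dots\sqcup g_m)_+$. The union of the groups with $w_j>0$ is feasible and has value at least $\sum_jw_j$. Hence $\sum_jw_j\le v$.

*A random path.* We construct random nodes $z_0=x,z_1,\dots,z_m$. The node $z_j$ has depth at most $j$ and is created before $g_{j+1}$ begins.

Given $z=z_{j-1}$, consider its runs at the time when the last element of $g_j$ has been read. A run $a$ with threshold $\tau$ costs at most $2b/N^2\le B$, so
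$$\tau c(a)\le f(a\mid z)\le f(a)\le v.$$
In particular, the runs of the largest threshold $v/\theta$ cost at most $\theta$. We choose a random run $a$ as follows.

- If the runs of threshold $0$ have average cost at most $\theta$, put $\tau=\tau'=0$ and choose one of them uniformly.
- Otherwise there are adjacent thresholds $\tau<\tau'$ whose runs have average cost above $\theta$ and at most $\theta$, respectively. Choose one of the two thresholds and then a uniform run of it, with probabilities that make $\mathbb Ec(a)=\theta$.

In both cases $\mathbb Ec(a)\le\theta$, $\mathbb Ef(a\mid z)\ge\tau\theta$ and $\tau'\theta\le\tau\theta+\delta$. By Markov's inequality, $a$ is open with probability at least $1-1/N$.

Let $\hat a$ be the state of $a$ when it last created a child, or $\mathbf 0$ if it has not done so. Put $z_j=z\sqcup\hat a$. The elements added to $a$ after $\hat a$ gained at most $\delta$ in total, so
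$$\mathbb Ef(z_j)\ge f(z)+\tau\theta-\delta.\tag{6}$$
The runs of one threshold are disjoint, so Lemma 1(b) gives
$$\mathbb Ef(z_j\triangleright y_{j-1})\ge(1-3/L)f(z\triangleright y_{j-1}).\tag{7}$$

*Deleting a group.* Suppose $a$ is open. No element of $g_j$ is stored, so each of them failed the threshold of $a$. Hence $f(g_j\mid z\sqcup a)\le\tau'\theta$.

Each element added after $\hat a$ received its best label. By pairwise monotonicity and orthant submodularity, its marginal gain in the presence of $g_j$ is at least the negative of its gain in the run. Thus $f(z\sqcup a\sqcup g_j)\ge f(z_j\sqcup g_j)-\delta$, and so $f(g_j\mid z_j)\le\tau'\theta+2\delta$.

Whether or not $a$ is open, $z_j\triangleright y_j$ extends both $z_j$ and $g_{j+1}\sqcup\dots\sqcup g_m$. It follows that
$$\mathbb Ef(g_j\mid z_j\triangleright y_j)\le\tau\theta+3\delta+w_j/N.\tag{8}$$

*Summing the errors.* The part of $z_j$ outside $x$ has at most $3N^3$ pieces, each of cost at most $2b/N^2$. It therefore splits into $6N$ feasible $k$-sets. The rest of $z_j\triangleright y_j$ is feasible. By subadditivity, both $f(z_j)$ and $f(z_j\triangleright y_j)$ are at most $7Nv$.

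Now $\Phi(z_j,y_j)=f(z_j)+f(z_j\triangleright y_{j-1})-f(g_j\mid z_j\triangleright y_j)$. Summing (6)–(8) over $j$ gives
$$\mathbb E\Phi(z_m,y_m)\ge\Phi(x,y_0)-m\Big(\frac{21Nv}{L}+4\delta\Big)-\frac vN\ge\Phi(x,y_0)-\frac{76v}N.$$

*The cost.* Each increment $c(z_j)-c(z_{j-1})$ lies in $[0,2b/N^2]$ and has conditional mean at most $\theta$. The sum of the centered increments thus has variance at most $m\theta\cdot2b/N^2\le6b^2/N^2$. By Chebyshev's inequality,
$$\Pr\big[c(z_m)>c(x)+m\theta+\eta b/2\big]\le\frac{24}{\eta^2N^2}<1.$$
Since $0\le\Phi(z_m,y_m)\le14Nv$, some outcome outside this event satisfies
$$\Phi(z_m,y_m)\ge\Phi(x,y_0)-\frac{76v}N-\frac{336v}{\eta^2N}\ge\Phi(x,y_0)-\eta v.$$
As $y_0=o\sqcup y$ and $y_m=o'\sqcup y$, this and (5) are the two inequalities of Definition 3. ∎

### Proof of Lemma 5

We first analyze one exchange. Let $e\in\mathrm{supp}(\tilde y)\setminus\mathrm{supp}(z)$. Suppose that $N$ distinct elements outside $\mathrm{supp}(z)\cup\{e\}$ have level at $z$ at least that of $e$. By Lemma 1(b), one of them, $e'$, satisfies
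$$f((z+e')\triangleright\tilde y)\ge(1-3/N)f(z\triangleright\tilde y).$$
Deleting $e$ from $(z+e')\triangleright\tilde y$ loses at most $f(z+e)-f(z)$. By the comparison of levels, this is at most $f(z+e')-f(z)+v/N$. Hence
$$\Phi(z+e',\tilde y-\{e\})\ge(1-3/N)\Phi(z,\tilde y)-v/N.\tag{9}$$

Now let $o$ have elements $e_1,\dots,e_j\in J$, and put $\gamma_i=c(e_i)$. Start from $\tilde y=o\sqcup y$ and the winning pair $(x,[j])$.

At a winning pair $(z,A)$ with $A\ne\emptyset$, Definition 4 supplies an index $i\in A$ and $N$ records. Their levels are at least $\ell(z,J,\gamma_i)$, which is at least the level of $e_i$. Apply (9) with $e=e_i$, and move to the resulting winning pair.

After $j$ steps we have a chain $z$ with $c(z)\le c(x)+c(o)$. Since $\Phi(x,o\sqcup y)\le2v$,
$$\Phi(z,y)\ge(1-3/N)^j\,\Phi(x,o\sqcup y)-jv/N\ge\Phi(x,o\sqcup y)-7jv/N.\qquad∎$$

### Proof of Lemma 6

A sequence of $M$ numbers has a monotone subsequence of length at least $\sqrt M$ [19]. Applying this $j$ times, we keep at least $P^{1/2^j}$ vectors along which every coordinate is monotone.

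Let $F$ be the set of nonincreasing coordinates. Define the *position* of a vector $\gamma$ as $\sum_{i\in F}(B-\gamma_i)$. Positions are integers in $[0,jB]$ and are nondecreasing along the sequence.

If $R$ vectors share a position, all coordinates are nondecreasing along them, and the second alternative holds. Otherwise there are at least $P^{1/2^j}/R$ distinct positions, and we keep one vector for each.

*Finding rapidly growing gaps.* Let $X$ be a set of at least two positions, with maximum $\pi$. Classify the other $\pi'\in X$ by the integer $i$ with
$$(1+1/j)^i\le\pi-\pi'<(1+1/j)^{i+1}.$$
There are at most $\Gamma=O(j\log(jB))$ classes, so the largest class $X'$ has at least $|X|/(2\Gamma)$ members. Each $\pi'\in X'$ satisfies $\pi-\pi'\ge j\cdot\mathrm{diam}(X')$. Select $\pi$ and repeat inside $X'$.

For $P=(R(2\Gamma)^{jR})^{2^j}$, this produces positions $\pi_0<\dots<\pi_{jR}$ with
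$$\pi_{t+1}-\pi_t\ge j(\pi_t-\pi_0)\quad\text{for }0\le t<jR.$$

*Choosing the last coordinate.* For each $t<jR$, some coordinate in $F$ drops by at least $\pi_t-\pi_0$ from vector $t$ to vector $t+1$. Keep $R$ indices $t$ for which this is the same coordinate, and call it coordinate $j$.

For kept indices $s_1,\dots,s_{j-1}<t<u$, monotonicity gives
$$\sum_{i<j}(\gamma_i^{s_i}-\gamma_i^t)\le\pi_t-\pi_0\le\gamma_j^t-\gamma_j^u.$$
This is the first alternative. ∎

### Proof of Lemma 7

Put $M=(N+1)^{N^K}$ and $R=(3NM)^K$. Let $P_K$ be $K$ times the largest value of $P$ in Lemma 6 for this $R$ and $j\le K$.

Suppose that none of $P_K$ disjoint blocks is replaceable. Choose for each block a vector for which the initial pair is not winning. At least a $1/K$ fraction of these vectors have the same length $j$. Lemma 6 gives blocks $J_1,\dots,J_R$, in stream order, whose vectors $\gamma^1,\dots,\gamma^R$ satisfy (1).

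We build sets of chains $Z_i$ with $|Z_i|\le N^i$, and index sets $I_i$ with $|I_i|\ge(3NM)^{K-i}$. Every chain in $Z_i$ will precede every $J_t$ with $t\in I_i$. Start with $Z_0=\{x\}$ and $I_0=[R]$.

In round $i=1,\dots,j$, colour each $t\in I_{i-1}$ by the tuple
$$\big(\ell(z,J_t,\gamma_i^t)\big)_{z\in Z_{i-1}}.$$
There are at most $M$ colours, so the largest class has at least $3N(3NM)^{K-i}$ members. We choose $N$ *donors* from this class.

- If $i<j$, the donors are its first $N$ members, and $I_i$ is the rest of the class.
- If $i=j$, let $t^*$ be its $(N+1)$-st member. The donors are $N$ members after $t^*$ under the first alternative of Lemma 6, and the $N$ members before $t^*$ under the second. No set $I_j$ is needed.

For each $z\in Z_{i-1}$ and each donor $s$, the block $J_s$ contains a record $e$ of $z$ with level $\ell(z,J_s,\gamma_i^s)$ and cost at most $\gamma_i^s$. Choose one such record, and let $Z_i$ consist of the resulting chains $z+e$.

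The index $t^*$ belongs to the chosen class in every round and is never a donor. So the $N$ records chosen for $z\in Z_{i-1}$ are distinct, lie outside $J_{t^*}$, and have level $\ell(z,J_{t^*},\gamma_i^{t^*})$. By (1), every chain in $Z_j$ costs at most $c(x)+\sum_i\gamma_i^{t^*}$.

By backward induction on $i$, the pair $(z,\{i+1,\dots,j\})$ is winning for $J_{t^*}$ and $\gamma^{t^*}$, for every $z\in Z_i$. For $i=0$ this contradicts the choice of $\gamma^{t^*}$. ∎

### Proof of Lemma 8

We use induction on $K$, the case $K=0$ being trivial. By Lemma 7, step 3 always finds a replaceable block. So there are never more than $2P_K$ cells.

If $o$ lies within one cell, the archive of that cell serves it. For a one-element cell, take $z=x$ and $o'=o$. For a merged cell, use Lemma 5.

Otherwise the end of some current cell splits $o$ into two parts, each with at most $K-1$ elements. By Lemma 3, the continuation attached there serves $o$ with error $2\cdot7\cdot2^{K-1}/N$.

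The size $S_K$ satisfies
$$S_K=O\Big(P_K\big(S_{K-1}^2+(2P_K(N+1)+1)^K\big)\Big),$$
which gives the stated bound. ∎

### Proof of Lemma 9

Put $\eta=3^{-K}/p$. Then $N=500/\eta^3$ and $7\cdot2^K/N\le\eta$, so Lemmas 4 and 8 hold with error $\eta$. Keeping $N$ fixed, we show by induction on $j\le K$ that Mixed$_j$ serves every $j$-mixed $o$ with error $3^j\eta$. For $j=0$ this is Lemma 4.

Any $k$-set $o_1$ is served with error $0$ by $(\{x\},\mathrm{supp}(o_1))$. By Lemma 3, we may therefore assume that no element of $o$ is stored by Light$(x)$. In particular, none arrives at an event.

Write $o=o^H\sqcup o^L$, where $o^H$ has at most $j$ elements and $o^L$ is light with cost at most $2b$. If $o^H$ is empty, Lemma 4 applies. Otherwise there are two cases.

**Case 1: some event has elements of $o^H$ on both sides.** This event splits $o$ into two $(j-1)$-mixed parts. The continuation of Mixed$_{j-1}(x)$ at the event serves $o$ with error $2\cdot3^{j-1}\eta$.

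**Case 2: there is no such event.** Let $t$ be the first event after all elements of $o^H$. Split $o^L$ into the part $o_1$ before $t$ and the part $o_2$ after $t$.

- The state of Light$(x)$ just before $t$ serves $o_1$.
- Every node $z$ in that state was created before the first element of $o^H$. So Heavy$_j(z)$ at time $t$ serves $o^H$ from $z$.
- The copies of Mixed$_{j-1}$ started at $t$ from its list serve $o_2$.

By Lemma 3, the total error is $2\eta+3^{j-1}\eta\le3^j\eta$. If no event follows $o^H$, use the current states and omit the third step.

There are $O_N(1)$ nodes and events, and the size of a continuation is at most a constant times the product of two sizes. The size bound follows by induction from Lemma 8. ∎

### Proof of Theorem 1

Assume $\mathrm{opt}>0$, and let $v$ be the power of two with $\mathrm{opt}\le v<2\,\mathrm{opt}$. At the end of the stream, $\mu\le\mathrm{opt}\le B\mu$. So $v$ becomes active at some time and stays active. We prune an optimal solution in three steps.

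First, delete the elements that arrived before $v$ became active. There are at most $B$ of them, each with singleton values below $v/(pB)$. The loss is at most $v/p\le2\,\mathrm{opt}/p$.

Second, sort the remaining elements by nonincreasing cost. Consider the $p$ disjoint sets formed by the ranks in $(K_j,K_{j+1}]$, for $0\le j<p$. By Lemma 1(a), deleting one of them, $R$, loses at most $\mathrm{opt}/p$. Delete it, and put $K=K_j$ and $N=N(K)$ for its index $j$.

Let $T$ be the set of elements ranked after $R$, and let $\gamma$ be their largest cost, or $0$ if $T$ is empty. Let $b$ be the largest power of two not exceeding $c(R)+c(T)$, or $0$ if this sum is $0$. If $T\ne\emptyset$, then $|R|=2N^4$, so
$$\gamma\le\frac{c(R)}{2N^4}\le\frac b{N^4}.$$
Thus all elements of $T$ are light, and $c(T)\le2b$.

Third, deal the sorted elements of $T$ cyclically into $p$ parts. Each part costs at least $c(T)/p-\gamma$. By Lemma 1(a), we can delete one part at a loss of at most $\mathrm{opt}/p$. The cost removed in the last two steps is at least
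$$c(R)-\gamma+c(T)/p\ge(c(R)+c(T))/p\ge b/p.$$

The remaining $k$-set $o$ is $K$-mixed, with $c(o)+b/p\le B$ and $f(o)\ge(1-4/p)\,\mathrm{opt}$. Apply Lemma 9 to the summary for $(v,b,K)$, with $y=\mathbf 0$. We obtain $z\in\mathcal L$ and $o'$ supported on $W$ such that
$$c(z)+c(o')\le B,\qquad\Phi(z,o')\ge f(o)-v/p\ge(1-6/p)\,\mathrm{opt}.$$
By Lemma 2, the expected output value is at least $(1/2-3/p)\,\mathrm{opt}\ge(1/2-\epsilon)\,\mathrm{opt}$.

*Resources.* At any time there are $O_\epsilon(\log^2B)$ triples $(v,b,K)$. By Lemma 9, SPA keeps $(\log B)^{O_\epsilon(1)}$ $k$-sets. Each is a union of $O_\epsilon(1)$ runs and single elements, so it has $O_\epsilon(r)$ elements. An arrival needs $O(k)$ queries per $k$-set kept. Lemma 2 bounds the queries after the pass.

*Monotone objectives.* Let Finish always take the best label, with $G_e=m_1$. Then $\bar a=a_1\ge0$, so the bounds $-\bar a\le(Q-1)G_e$ and (4) still hold. The rest of the proof of Lemma 2 is unchanged. ∎

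### Proof of Corollary 1

(a) Run SPA with costs $\lceil nc(e)/(\delta B)\rceil$ and budget $\lfloor n/\delta\rfloor+n$. Every feasible $k$-set remains feasible. Every $k$-set that is feasible after rounding has true cost at most $(1+\delta)B\le2B$, and hence at most $2r+1$ elements.

(b) Run SPA with costs $\lceil n^2c(e)/B\rceil$ and budget $n^2$. Its output is feasible for the true costs. Return the better of this output and the best singleton, whose value is $\mu$.

Deleting the costliest element of an optimal solution leaves cost at most $(1-1/n)B$, which is feasible after rounding. It leaves value at least $\mathrm{opt}-\mu$. The expected value is therefore at least
$$\max\{\mu,\ (1/2-\epsilon)(\mathrm{opt}-\mu)\}\ge(1/3-\epsilon)\,\mathrm{opt}.\qquad∎$$

### Proof of Lemma 10

*The function.* Let $\mathcal D$ be the class of nonnegative functions on $k$-sets that are nonincreasing under $\sqsubseteq$ and have nondecreasing marginals. It is closed under sums. It is closed under products, because
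$$\Delta_{e,i}(d_1d_2)(x)=\Delta_{e,i}d_1(x)\,d_2(x\sqcup(e,i))+d_1(x)\,\Delta_{e,i}d_2(x).$$
If $d\in\mathcal D$, then $(d-h)_+\in\mathcal D$, because its marginal is $-\min\{(d-h)_+,\,-\Delta_{e,i}(d-h)\}$.

The functions $q^a$, $q^\ell$, $\psi(\ell)$, $\chi(\ell)$ and $1-w$ are nonnegative, convex and nonincreasing in a count, so they lie in $\mathcal D$.

As a function of $(s-u,u)$, the quantity $\varphi\le1$ has partial derivatives $1-s$ and $1-(s-u)-\min\{u,\rho\}$. Both are nonnegative and nonincreasing in each argument, so $1-\varphi\in\mathcal D$.

Thus $40-f\in\mathcal D$. So $f$ is monotone and orthant submodular, hence $k$-submodular. Also $f(\mathbf 0)=40-(39+1)=0$.

*The optimum.* The eight special items and all tokens, labelled by $\sigma$, cost exactly $B$. For them $\varphi\ge1-\rho$, so their value is at least $40-\rho\chi(0)=40-32\rho=39.968$.

Every item costs at least $C-8g_{t^*}$. So nine items never fit, and $r\le m+8$.

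*Other solutions.* Let $x$ be as in the last claim of the lemma. Then $h=w=0$ and $\varphi\le1/2$, so
$$40-f(x)\ge\tfrac12q^a\big(41q^\ell+\psi(\ell)\big).$$

If $a+\ell\le7$, then $\psi(\ell)\ge7-\ell\alpha\ge7q^\ell$. The right side is then at least $24q^7>20.1$.

If $a+\ell=8$, then $a=0$. Indeed, eight items that include one from an epoch before $t^*$ cost at least $8C+100g_{t^*}-56g_{t^*}>B$. The right side is then at least $\frac12(41q^8+7-8\alpha)>20.067$. ∎

### Proof of Theorem 2

Fix the random bits of the algorithm. In the *reference execution*, answer each query by (2), treating all items as non-special and replacing $\varphi$ by $s-s^2/2$. This execution depends only on $t^*$.

Before the tokens arrive, the reference answer to a query with $i$ items is $40-40q^i$. So until the end of epoch $T$, the execution does not depend on $t^*$ either.

Consider three bad events in the reference execution.

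1. A special item is in memory at the end of its own batch. This has probability at most $8S/T$.
2. An item of epoch $t^*$ is in memory at the end of epoch $T$. This has probability at most $S/T$.
3. A query or the output has $u>\rho$. Each of these $k$-sets is independent of $\sigma$ and has $\mathbb Eu\le1/k\le\rho/2$. By Hoeffding's inequality, the probability is at most $(\exp(10^{-7}m)+1)\exp(-m\rho^2/2)$, which is below $10^{-4}$ for large $m$.

Their total probability is below $2\cdot10^{-4}$. Suppose that none occurs. We check that every reference answer is the true one.

A query without special items is answered correctly, since $u\le\rho$. A query with a special item is made during that item's batch. It therefore contains no token and no other special item.

- If the item is from epoch $t^*$, then $h=1$ and $\ell=w=0$. Formula (2) gives $40-39q^a=40-40q^{a+1}$.
- If it is the last special item, then $h=0$ and $w=1$. Formula (2) gives $40-39q^{a+\ell}=40-40q^{a+\ell+1}$.

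Both agree with the reference answers, so the true execution is the reference execution. Its output meets the conditions of Lemma 10.

Since $f\le40$, the expected output value is at most
$$19.933+40\cdot2\cdot10^{-4}=19.941<0.499\cdot39.968.$$
This bound survives averaging over the random bits. Hence some fixed instance has expected value below $0.499\,\mathrm{opt}$.

Finally, $n=(7T+1)T+m=O(S^2+m)$ and $\log B=O(S+\log m)$. ∎
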